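\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\curC}{\mathcal C}
\newcommand{\curD}{\mathcal D}
\newcommand{\curE}{\mathcal E}
\newcommand{\curI}{\mathcal I}
\newcommand{\curL}{\mathcal L}
\newcommand{\curM}{\mathcal M}
\newcommand{\Tk}{\operatorname{Tk}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\pcode}{\mathbf P_{\mathbf{Code}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Bounds on Covering Relations in the Poset of\\ Combinatorial Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
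A combinatorial neural code is a family of subsets of $[n]$, containing the empty set, that records which neurons fire together. Surjective morphisms order the isomorphism classes of codes into a poset $\pcode$, graded by the number $N$ of nonempty trunks. Jeffs and Trang showed that the codes covering a given code are those built from isolated subsets of its intersection-completion. The resulting list can have $2^{N-1}$ or more entries. We strengthen their characterization by giving an explicit sublist that still contains every covering code up to isomorphism and has fewer than $14c^N$ entries, where $c=1.5979\ldots$ is the growth constant of Sylvester's sequence $2,3,7,43,\ldots$. This is optimal up to the factor $14$: for every $N\geq10$, some code with $N$ nonempty trunks is covered by at least $c^N$ pairwise non-isomorphic codes. We also extend the characterization from one step to any number $k$ of steps. For fixed $k$, the largest possible number of codes $k$ steps above a given code lies between $((k+1)/2)^N$ and $(k+1)^N$, up to factors polynomial in $N$.
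\end{abstract}

\section{Introduction}
\label{sec:intro}

A place cell is a hippocampal neuron that fires while an animal is in a particular region, its place field \cite{od71}. A recording of several place cells shows which of them are active together, and one would like to recover geometric information about the place fields from these data alone \cite{civy13}. The data are modeled as follows.

\begin{definition}[Neural codes]
A \textbf{(combinatorial neural) code} is a family $\curC\subseteq2^{[n]}$ with $\emptyset\in\curC$. Its members are \textbf{codewords}, and the members of $[n]$ are \textbf{neurons}. The code is \textbf{intersection-complete} if it is closed under intersection. The smallest intersection-complete code containing $\curC$ is denoted by $\widehat\curC$.
\end{definition}

A code is called convex if it is the intersection pattern of a family of convex open sets. Jeffs \cite{jeffs20} introduced a poset $\pcode$ of codes in which the convex codes form a down-set, and he described the codes covered by a given code in \cite{jeffs19}. Kunin, Lienkaemper, and Rosen \cite{klr} proved that the codes realizable by open convex polytopes are those lying below the codes of representable oriented matroids. This gave a reason to search $\pcode$ in the upward direction.

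The basic step of such a search was found by Jeffs and Trang \cite[Theorem 21]{jt25}. They proved that $\curC$ covers $\curD$ exactly when $\curC$ is isomorphic to one of four types of code built from an \emph{isolated subset} of $\widehat\curD$. A related construction for atomistic lattices is the one-atom extension of Adaricheva and Wehrung \cite[Section 5]{aw03}. More recently, Geraci, Kunin, and Seceleanu \cite{gks26} determined which covering relations yield Boolean matrix factorizations.

The list of Jeffs and Trang can be very repetitive. Write $N=|\widehat\curD|$, which is also the number of nonempty trunks of $\curD$. For $\curD=\{\emptyset,\{1\},\dots,\{N-1\}\}$, the list has at least $2^{N-1}$ entries but only $O(N)$ isomorphism classes. It also describes just one step. This suggests the following question.

\begin{question}
How short can a complete list of the codes covering $\curD$ be made? Can the codes several steps above $\curD$ be described directly from $\curD$?
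\end{question}

We answer the first part up to a constant factor in the worst case. Sylvester's sequence is defined by $s_0=2$ and $s_{j+1}=s_j^2-s_j+1$. Its growth constant (see \cite{as73}) is
\[
c=\lim_{j\to\infty}s_j^{1/2^j}=1.5979\ldots.
\]
We define an equivalence relation on isolated subsets that can be tested in polynomial time, and we show that one subset from each class suffices. For every $\curD$, the shortened list has fewer than $14c^N$ entries. Moreover, if $u_k(N)$ denotes the largest number of isomorphism classes lying $k$ steps above a code with $N$ nonempty trunks, then
\[
c^N\leq u_1(N)<14\,c^N\qquad(N\geq10).
\]
For the second part, we show that the codes $k$ steps above $\curD$ are described by a coloring of $\widehat\curD$ with $k+1$ colors, a table with $k(k+1)/2$ entries, and one of at most $3^k$ final choices. The case $k=1$ is the theorem of Jeffs and Trang. For $k\geq2$ we determine the exponential base of $u_k(N)$ within a factor of two, but not exactly.

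The constant $c$ comes from an extremal problem on rooted trees. The closest result of this kind known to us is that of Czabarka, Sz\'ekely, and Wagner \cite{csw18}, who showed that the maximum number of non-isomorphic subtrees of an $n$-vertex tree is $\Theta(5^{n/4})$. Our induction on branches is in the spirit of theirs, but we count rooted subtrees up to automorphisms of the whole tree. The main work is then to pass from trees to arbitrary codes.

Section~\ref{sec:poset} gives the background on $\pcode$. Section~\ref{sec:steps} describes the codes $k$ steps above a given code, and Section~\ref{sec:covering} proves the main result, Theorem~\ref{thm:main}. The supporting estimates are proved in Appendices~\ref{sec:forests} and~\ref{sec:chains}.

\section{The Poset of Combinatorial Neural Codes}
\label{sec:poset}

We use the conventions of \cite{jt25}. The facts in this section are known in essence \cite{jeffs19,jeffs20,jt25}, and adjoints such as the map $\ell$ below are studied in \cite{gks26}. We include short proofs of the forms that we need.

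\begin{definition}[Trunks, morphisms, and minors]
A \textbf{trunk} of $\curC$ is a set $\Tk_\curC(\sigma)=\{x\in\curC\mid\sigma\subseteq x\}$. It is \textbf{proper} if it is neither empty nor $\curC$. A map between codes is a \textbf{morphism} if proper trunks have proper trunks as preimages. We write $\curD\leq\curC$ if some morphism maps $\curC$ onto $\curD$. The resulting poset of isomorphism classes is $\pcode$.
\end{definition}

The map $x\mapsto\Tk_\curC(x)$ is a bijection from $\widehat\curC$ to the nonempty trunks of $\curC$. Its inverse takes the intersection of a trunk.

We reserve the word ``cover'' for $\pcode$. In any other finite poset, a \textbf{successor} of $x$ is a minimal element strictly above $x$. Codes are ordered by inclusion. Let $\curL$ be an intersection-complete code. If some codeword of $\curL$ contains both $x$ and $y$, then there is a least one, denoted by $x\vee y$. Call $x\in\curL$ \textbf{irreducible} if it has at most one successor. An irreducible codeword is not an intersection of strictly larger codewords, whereas any other codeword is the intersection of any two of its successors. Hence a code $\curE\subseteq\curL$ satisfies $\widehat\curE=\curL$ if and only if it contains all irreducible codewords of $\curL$.

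\begin{proposition}\label{prop:dictionary}
Let $\curC$ and $\curD$ be codes.
\begin{itemize}
\item[(i)] Suppose that $g:\widehat\curC\to\widehat\curD$ preserves intersections and $g(\curC)=\curD$. Then $g$ is onto, each fiber $g^{-1}(y)$ has a least element $\ell(y)$, and
\begin{equation}\label{eq:adjoint}
\ell(y)\subseteq x\iff y\subseteq g(x).
\end{equation}
\item[(ii)] The surjective morphisms $\curC\to\curD$ are exactly the restrictions of such maps $g$.
\item[(iii)] The isomorphisms $\curC\to\curD$ are exactly the restrictions of order isomorphisms $\widehat\curC\to\widehat\curD$ that carry $\curC$ onto $\curD$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The image and the fibers of $g$ are closed under intersection, which gives the first two claims. The forward implication in \eqref{eq:adjoint} holds because $g$ preserves order. If $y\subseteq g(x)$, then $g(\ell(y)\cap x)=y$, so $\ell(y)\subseteq x$. In particular, $\ell$ is injective, preserves order, and sends $\emptyset$ to $\emptyset$.

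(ii) A proper trunk of $\curD$ has the form $\Tk_\curD(y)$ with $\emptyset\neq y\in\widehat\curD$. By \eqref{eq:adjoint}, its preimage under $g|_\curC$ is the proper trunk $\Tk_\curC(\ell(y))$. Conversely, let $f$ be a surjective morphism. For each neuron $j$ occurring in $\curD$, write $f^{-1}(\Tk_\curD(\{j\}))=\Tk_\curC(\sigma_j)$. Then $g(x)=\{j\mid\sigma_j\subseteq x\}$ extends $f$ and preserves intersections, so it maps $\widehat\curC$ to $\widehat\curD$.

(iii) The extension in (ii) is unique, so inverse morphisms have inverse extensions. Conversely, an order isomorphism and its inverse preserve intersections.
\end{proof}

Given such a map $g$, call the codewords $\ell(y)$ \textbf{old} and the other codewords of $\widehat\curC$ \textbf{new}.

\begin{proposition}\label{prop:graded}
A code $\curC$ covers $\curD$ if and only if $\curD\leq\curC$ and $|\widehat\curC|=|\widehat\curD|+1$.
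\end{proposition}

\begin{proof}
Let $\curD\leq\curC$, with $g$ as above. If $|\widehat\curC|=|\widehat\curD|$, then $g$ is a bijection preserving intersections, so $\curC\cong\curD$. It therefore suffices to find, when $|\widehat\curC|>|\widehat\curD|$, a code $\curE$ with $\curD\leq\curE\leq\curC$ and $|\widehat\curE|=|\widehat\curC|-1$.

Take a minimal new codeword $\nu$, and put $\nu'=\ell(g(\nu))$. Every codeword properly contained in $\nu$ is old, and hence is contained in $\nu'$. Using codewords as neurons, define
\[
h(x)=\{m\in\widehat\curC\setminus\{\emptyset,\nu\}\mid m\subseteq x\}\qquad(x\in\widehat\curC).
\]
This map preserves intersections and identifies only $\nu$ and $\nu'$. Thus $g$ factors through $h$ by an intersection-preserving map, and $\curE=h(\curC)$ works.
\end{proof}

Accordingly, we say that $\curC$ lies \textbf{$k$ steps above} $\curD$ if $\curD\leq\curC$ and $|\widehat\curC|=|\widehat\curD|+k$.

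\section{Several Steps Upward in $\pcode$}
\label{sec:steps}

Adding $k$ neurons to a code allows $2^k$ choices at each codeword. We show that, when the number of trunks grows by only $k$, it is enough to record the last new neuron in each codeword. A small table determines the others.

\begin{definition}[Schemes and lifts]\label{def:scheme}
Let $\curD$ be a code, let $\curL=\widehat\curD$, and let $\alpha_1,\dots,\alpha_k$ be new neurons. A \textbf{$k$-scheme} $S$ on $\curL$ consists of
\begin{itemize}
\item an order-preserving map $\chi:\curL\to\{0,\dots,k\}$;
\item codewords $\mu_1,\dots,\mu_k\in\curL$ such that $\chi(\mu_j)<j$, and $\mu_j\subseteq x$ whenever $\chi(x)=j$;
\item entries $\tau(i,j)\in\curL\cup\{\infty\}$ for $1\leq i<j\leq k$, where $\infty$ is contained in no codeword.
\end{itemize}
For $x\in\curL$ and $j\in[k]$, put
\[
w(x,0)=x,\qquad w(x,j)=x\cup\{\alpha_j\}\cup\{\alpha_i\mid i<j,\ \tau(i,j)\subseteq x\},
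\]
and let
\[
\curL_S=\{w(x,\chi(x))\mid x\in\curL\}\cup\{w(\mu_j,j)\mid j\in[k]\}.
\]
The scheme is \textbf{admissible} if $\curL_S$ is intersection-complete. In that case, a \textbf{lift} of $\curD$ along $S$ is a subset of $\curL_S$ that contains $\emptyset$ and all irreducible codewords of $\curL_S$, and whose image under deletion of the new neurons is $\curD$.
\end{definition}

The conditions on the $\mu_j$ force $\chi(\emptyset)=0$, so $\emptyset\in\curL_S$. The word $w(x,j)$ determines $x$ and $j$, so $|\curL_S|=|\curL|+k$.

\begin{theorem}\label{thm:steps}
Let $\curC$ and $\curD$ be codes and let $k\geq1$. Then $\curC$ lies $k$ steps above $\curD$ if and only if $\curC$ is isomorphic to a lift of $\curD$ along an admissible $k$-scheme on $\widehat\curD$.
\end{theorem}

\begin{proof}
Put $\curL=\widehat\curD$. A lift along $S$ has intersection-completion $\curL_S$, and deletion of neurons preserves intersections. By Proposition~\ref{prop:dictionary}, the lift lies $k$ steps above $\curD$.

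Conversely, suppose that $\curC$ lies $k$ steps above $\curD$, and take $g$ and $\ell$ as in Proposition~\ref{prop:dictionary}. Number the new codewords $\nu_1,\dots,\nu_k$ so that $\nu_i\subseteq\nu_j$ implies $i\leq j$. For $m\in\widehat\curC$, define
\[
\varphi(m)=g(m)\cup\{\alpha_i\mid\nu_i\subseteq m\}.
\]
This map preserves intersections. If $\varphi(m)\subseteq\varphi(m')$, then $m\subseteq m'$. Indeed, this follows from \eqref{eq:adjoint} when $m$ is old, and from $\alpha_i\in\varphi(m')$ when $m=\nu_i$. So $\varphi$ is an order isomorphism onto an intersection-complete code.

Let $\kappa(m)$ be the largest $j$ with $\nu_j\subseteq m$, or $0$ if there is none. Put $\chi=\kappa\circ\ell$ and $\mu_j=g(\nu_j)$, and for $i<j$ put
\[
\tau(i,j)=\begin{cases}
\emptyset&\text{if }\nu_i\subseteq\nu_j,\\
y&\text{if $\nu_i\vee\nu_j$ exists and is the old codeword $\ell(y)$},\\
\infty&\text{otherwise.}
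\end{cases}
\]
The map $\chi$ preserves order. Since $\ell(\mu_j)\subsetneq\nu_j$, we have $\chi(\mu_j)<j$. If $\chi(x)=j\geq1$, then $\nu_j\subseteq\ell(x)$, so $\mu_j\subseteq x$. These data therefore form a scheme $S$.

We claim that $\varphi(m)=w(g(m),\kappa(m))$ for all $m$. This is clear if $\kappa(m)=0$. For $j=\kappa(m)\geq1$ and $i<j$, we must show that
\[
\nu_i\subseteq m\iff\tau(i,j)\subseteq g(m).
\]
Suppose that $\nu_i\subseteq m$. Then $\nu_i\vee\nu_j$ exists and is contained in $m$. If it is an old codeword $\ell(y)$, then $\tau(i,j)=y\subseteq g(m)$. If it is a new codeword $\nu_r$, then $j\leq r\leq\kappa(m)=j$, so $\nu_i\subseteq\nu_j$ and $\tau(i,j)=\emptyset$. Conversely, if $\tau(i,j)\subseteq g(m)$, then either $\nu_i\subseteq\nu_j\subseteq m$ or $\nu_i\subseteq\ell(\tau(i,j))\subseteq m$. This proves the claim.

Since $\kappa(\nu_j)=j$, the claim gives $\varphi(\widehat\curC)=\curL_S$. Hence $S$ is admissible, and $\varphi(\curC)$ is a lift of $\curD$ isomorphic to $\curC$.
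\end{proof}

Our lower bounds use the following codes. Forests and the binomial trees $B_j$ are defined in Appendix~\ref{sec:forests}.

\begin{definition}[Binomial codes]\label{def:binomial-code}
For $N\geq1$, let $H_N$ be the forest with one component $B_j$ for each term $2^j$ in the binary expansion of $N-1$. Using its elements as neurons, define
\[
\curD_N=\{\emptyset\}\cup\big\{\{u\in H_N\mid u\leq v\}\ \big|\ v\in H_N\big\}.
\]
\end{definition}

Any two codewords of $\curD_N$ are nested or disjoint. Thus $\curD_N$ is intersection-complete and has $N$ nonempty trunks. We identify its nonempty codewords with the elements of $H_N$.

\begin{corollary}\label{cor:steps}
For all $k,N\geq1$,
\[
(N+k)^{-k}\Big(\frac{k+1}{2}\Big)^{N-1}\leq u_k(N)\leq3^k(N+1)^{k(k+1)/2}(k+1)^{N-1}.
\]
\end{corollary}

\begin{proof}
There are at most $(k+1)^{N-1}$ choices of $\chi$, and at most $(N+1)^{k(k+1)/2}$ choices of the $\mu_j$ and $\tau(i,j)$. Given a scheme, let $r_x$ be the size of the fiber of $\curL_S\to\curL$ over $x$, so that $\sum_x(r_x-1)=k$. A lift chooses a nonempty subset of the fiber over each $x\in\curD$, and nothing else. Since $2^r-1\leq3^{r-1}$ for $r\geq1$, there are at most $3^k$ lifts. Theorem~\ref{thm:steps} gives the upper bound.

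For the lower bound, take $\curD=\curD_N$ and let every $\mu_j$ and $\tau(i,j)$ be $\emptyset$. Let $\chi$ be any order-preserving map with $\chi(\emptyset)=0$. By Lemma~\ref{lem:binomial}, there are at least $((k+1)/2)^{N-1}$ choices. Writing $A_j=\{\alpha_1,\dots,\alpha_j\}$, we obtain the code
\[
\curM_\chi=\{x\cup A_{\chi(x)}\mid x\in\curD_N\}\cup\{A_1,\dots,A_k\}.
\]
It is intersection-complete because codewords of $\curD_N$ are nested or disjoint, and it is a lift of $\curD_N$.

Fix one such code $\curM$, and choose an isomorphism $\curM_\chi\to\curM$ for every $\chi$ that admits one. Suppose that the isomorphisms for $\chi$ and $\chi'$ send $\{A_1,\dots,A_k\}$ to the same set. The resulting isomorphism $\curM_\chi\to\curM_{\chi'}$ fixes each $A_j$. It also induces an automorphism of $H_N$, which is trivial by Lemma~\ref{lem:binomial}. Hence $\chi=\chi'$. Each isomorphism class thus arises from at most $\binom{N+k}{k}\leq(N+k)^k$ maps $\chi$.
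\end{proof}

\section{Upward Covering Relations in $\pcode$}
\label{sec:covering}

For $k=1$, Corollary~\ref{cor:steps} leaves the exponential base between $1$ and $2$. We now determine it. Throughout this section, $\curD$ is a code, $\curL=\widehat\curD$, and $N=|\curL|$.

\begin{definition}[Isolated subsets {\cite[Definition 17]{jt25}}]
A nonempty subset $\curI\subseteq\curL$ that is closed under intersection, with least element $\mu$, is \textbf{isolated} if $\curI\setminus\{\mu\}$ is an up-set of $\curL$.
\end{definition}

A $1$-scheme consists of a codeword $\mu$ and an up-set $J=\chi^{-1}(1)$ of codewords properly containing $\mu$. With $\curI=J\cup\{\mu\}$ and $\alpha=\alpha_1$, its code is
\[
\curL_{[\curI]}=(\curL\setminus J)\cup\{x\cup\{\alpha\}\mid x\in\curI\}.
\]
Since $\curL\setminus J$ is a down-set, the scheme is admissible exactly when $\curI$ is isolated. We then speak of lifts along $\curI$. A lift is determined by which of $\mu$ and $\mu\cup\{\alpha\}$ it contains, and at most three of these four possibilities occur for a given $\curI$. They are the four types of Jeffs and Trang, so the case $k=1$ of Theorem~\ref{thm:steps} is \cite[Theorem 21]{jt25}.

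To shorten their list, we single out parts of $\curL$ whose symmetries are easy to compute.

\begin{definition}[Junctions, marked codewords, and loose codewords]\label{def:loose}
Fix $\mu\in\curL$ and let $P=\{x\in\curL\mid x\supsetneq\mu\}$. A codeword $x\in P$ is
\begin{itemize}
\item a \textbf{junction} if it has at least two successors;
\item \textbf{marked} if $x=y\vee\mu$ for some $y\in\curL$ that does not contain $\mu$;
\item \textbf{loose} if no $x'\in P$ with $x'\subseteq x$ is a junction or is marked.
\end{itemize}
Let $Q$ be the up-set of codewords in $P$ that are not loose. Starting at a loose codeword, follow successors until a member of $Q$ is reached or there is no successor. For $v\in Q$, let $F_v$ be the set of loose codewords for which this process ends at $v$. Let $F_*$ be the set of remaining loose codewords.
\end{definition}

The sets $F_v$, for $v\in Q\cup\{*\}$, are forests that partition $P\setminus Q$. The group
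\[
G_\mu=\prod_{v\in Q\cup\{*\}}\Aut(F_v)
\]
acts on the set $\curL$, fixing every codeword outside these forests.

\begin{definition}[Equivalent isolated subsets]\label{def:equivalent}
Two isolated subsets are \textbf{equivalent} if they have the same least element $\mu$ and some element of $G_\mu$ carries one to the other.
\end{definition}

\begin{lemma}\label{lem:equivalent}
The group $G_\mu$ acts by order automorphisms of $\curL$ that preserve $\curD$. Equivalent isolated subsets have the same lifts up to isomorphism.
\end{lemma}

\begin{proof}
Let $x\in F_v$ and $y\in\curL\setminus F_v$. Following successors from $x$ shows that $x\subseteq y$ if and only if $v\neq*$ and $v\subseteq y$. We also have $y\subseteq x$ if and only if $y\subseteq\mu$. To see this, suppose that $y\subseteq x$ and $y\not\subseteq\mu$. Then $y\vee\mu$ lies in $P$ and is contained in $x$, so it is not marked. Hence $y\in P$, and $y$ is loose. The chain of successors from $y$ passes through $x$, giving the contradiction $y\in F_v$.

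Thus the order relations between $x$ and $y$ do not depend on the choice of $x\in F_v$, and $G_\mu$ acts by order automorphisms. It preserves $\curD$ because loose codewords are irreducible and so belong to $\curD$. Finally, applying $\gamma\in G_\mu$ to the part of each word outside $\alpha$ gives an order isomorphism $\curL_{[\curI]}\to\curL_{[\gamma\curI]}$ that carries lifts to lifts. Proposition~\ref{prop:dictionary}(iii) completes the proof.
\end{proof}

The next theorem is the main estimate. It applies even when $G_\mu$ is trivial: junctions and marked codewords can destroy symmetry, but they use up too many codewords to increase the bound.

\begin{theorem}\label{thm:local}
Let $\mu\in\curL$, and suppose that exactly $d$ codewords of $\curL$ do not contain $\mu$. Then the isolated subsets with least element $\mu$ form at most $c^N(2/c^2)^d$ equivalence classes.
\end{theorem}

\begin{proof}
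We use the notation of Definition~\ref{def:loose}, so $|P|+1=N-d$. For a forest $F$, let $f(F)$ be the number of $\Aut(F)$-orbits of up-sets of $F$. Let $\mathcal U$ be the family of sets $\curI\cap Q$, where $\curI$ ranges over the isolated subsets with least element $\mu$. Each $\curI\cap F_v$ is an up-set of $F_v$, and it is empty if $v\in Q\setminus\curI$. The number of classes is therefore at most
\begin{equation}\label{eq:classes}
f(F_*)\sum_{U\in\mathcal U}\ \prod_{v\in U}f(F_v).
\end{equation}
For $v\in Q$, put
\[
a_v=\frac{f(F_v)}{c^{|F_v|+1}},\qquad b_v=\frac1{c^{|F_v|+1}},
\qquad\text{and let}\qquad
Z=\sum_{U\in\mathcal U}\ \prod_{v\in U}a_v\prod_{v\in Q\setminus U}b_v.
\]
By Lemma~\ref{lem:forest}, each $(a_v,b_v)$ is a weight pair in the sense of Definition~\ref{def:weights}, and $f(F_*)\leq c^{|F_*|+1}$. Hence \eqref{eq:classes} is at most $c^{N-d}Z$. It remains to prove that $Z\leq(2/c)^d$.

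We first partition the non-junctions of $Q$ into chains. If $v\in Q$ is neither a junction nor marked, then it properly contains a junction or a marked codeword. We may therefore choose $\delta(v)\in Q$ having $v$ as a successor. A non-junction has at most one successor, so it equals $\delta(v)$ for at most one $v$. The non-junctions of $Q$ thus split into disjoint chains $v_1\supsetneq\dots\supsetneq v_r$ with $v_{i+1}=\delta(v_i)$, in which either $v_r$ is marked, or $v_r$ is unmarked and $\delta(v_r)$ is a junction. We call $v_r$ the \emph{foot} of the chain. In the second case, the chain is \emph{attached} to the junction $\delta(v_r)$.

Now let $U\in\mathcal U$. A junction in $U$ has all of its successors in $U$. A junction outside $U$ has at most one successor in $U$, since it is the intersection of any two of them. This has two consequences.
\begin{itemize}
\item[(a)] By downward induction, $U$ is determined by its intersections with the chains. Each intersection is an upper segment of its chain.
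\item[(b)] If $e$ chains are attached to a junction $z$, then $U$ contains at most one of their feet or all $e$ of them. If $U$ misses one of these feet, the factor of $z$ in the term of $U$ is $b_z$. Otherwise that factor is at most $a_z$, because $b_z\leq a_z$.
\end{itemize}
Replace the factor of each junction by the bound in (b), and sum over all choices of upper segments that obey the restriction in (b). By (a), the result is at least $Z$. Each chain is attached to at most one junction, so this sum is a product, with one factor for each junction and one for each chain with a marked foot.

The factor of a junction, together with its attached chains, is the quantity $W$ of Lemma~\ref{lem:junction}, and so is at most $1$. The factor of a chain with a marked foot is the quantity $p+q$ of Lemma~\ref{lem:chain}, and so is at most $2/c$. There are at most $d$ marked codewords, and $2/c>1$. Hence $Z\leq(2/c)^d$.
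\end{proof}

\begin{remark}
The integer part of this bound is attained when $N=2^j$, $\curD=\curD_N$, and $\mu=\emptyset$. By Lemma~\ref{lem:binomial} and \eqref{eq:sylvester}, the number of classes is then $s_0\cdots s_{j-1}=s_j-1=\lfloor c^N\rfloor$.
\end{remark}

We can now prove the strengthened characterization of covering codes, together with its optimality.

\begin{theorem}\label{thm:main}
Let $\curD\subseteq2^{[n]}$ be a code with $N$ nonempty trunks. Choose one isolated subset of $\widehat\curD$ from each equivalence class, and list the lifts of $\curD$ along the chosen subsets.
\begin{itemize}
\item[(i)] A code covers $\curD$ if and only if it is isomorphic to a code in the list.
\item[(ii)] The list has fewer than $14c^N$ entries, and such a list can be computed in time $c^N(N+n)^{O(1)}$.
\item[(iii)] If $N\geq10$ and $\curD=\curD_N$, then at least $c^N$ pairwise non-isomorphic codes cover $\curD$.
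\end{itemize}
In particular, $c^N\leq u_1(N)<14c^N$ for all $N\geq10$.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:steps} and Lemma~\ref{lem:equivalent}.

For (ii), list $\curL$ as $x_0,\dots,x_{N-1}$ in order of nondecreasing size. At least $i$ codewords do not contain $x_i$. By \eqref{eq:numerics}, we have $2/c^2<0.785$. Each isolated subset has at most three lifts, so Theorem~\ref{thm:local} bounds the length of the list by
\[
3c^N\sum_{i\geq0}(2/c^2)^i<\frac{3}{0.215}\,c^N<14c^N.
\]

To compute the list, first form $\curL$, and then treat each $\mu$ in turn. The class of $\curI$ is determined by $\curI\cap Q$ and the isomorphism types of the forests $F_v$, colored by membership in $\curI$. The standard algorithm for labeled rooted trees \cite[Section 3.2]{ahu74} gives a canonical string for this class in polynomial time. For $x\in P$, the smallest isolated subset containing $\curI\cup\{x\}$ with least element $\mu$ can also be found in polynomial time: repeatedly add intersections of members, and codewords above members other than $\mu$.

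Start by storing $\{\mu\}$. Apply this enlargement to every stored subset and every $x\in P$, and store a result only when its canonical string is new. Every isolated subset with least element $\mu$ is reached from $\{\mu\}$ by enlargements, and enlargement commutes with $G_\mu$. So the search finds every class, at polynomial cost per class. The lifts are read off from Definition~\ref{def:scheme}.

For (iii), Lemma~\ref{lem:binomial} shows that $H_N$ has at least $c^{N-1}$ up-sets. All but $N$ of them have at least two minimal elements. For each such up-set $J$, the set $\curI=J\cup\{\emptyset\}$ is isolated in $\curL=\curD_N$. In $\curL_{[\curI]}$, the codewords other than $\emptyset$ and $\{\alpha\}$ form an up-set isomorphic to $H_N$. Thus $\{\alpha\}$ is the only nonempty codeword with at least two successors. It follows that both $\curL_{[\curI]}$ and $\curL_{[\curI]}\setminus\{\{\alpha\}\}$ are lifts. They have different sizes.

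An isomorphism between lifts coming from $J$ and $J'$ extends to an order isomorphism of their intersection-completions. This extension fixes $\emptyset$ and $\{\alpha\}$, so it induces an automorphism of $H_N$ carrying $J$ to $J'$. By Lemma~\ref{lem:binomial}, $J=J'$. We have found at least $2(c^{N-1}-N)$ pairwise non-isomorphic covering codes. This number is at least $c^N$ when $(2-c)c^{N-1}\geq2N$. That inequality holds for $N=10$, since $2-c>0.4$ and $c^9>64$, and it follows for larger $N$ by induction.
\end{proof}

\begin{remark}
The list may still contain isomorphic entries. By Proposition~\ref{prop:dictionary}(iii), detecting them is an isomorphism problem for two-colored posets with $N+1$ elements. Babai \cite{babai19} computes a canonical form for $m$-vertex graphs in time $\exp((\log m)^{O(1)})$. Encoding the posets as graphs, we can therefore list each isomorphism class exactly once, at the cost of a further factor $\exp((\log N)^{O(1)})$ in the running time.
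\end{remark}

\begin{thebibliography}{99}
\bibitem{aw03} K. Adaricheva and F. Wehrung. Embedding finite lattices into finite biatomic lattices. \emph{Order}, 20:31--48, 2003.
\bibitem{ahu74} A. V. Aho, J. E. Hopcroft, and J. D. Ullman. \emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley, 1974.
\bibitem{as73} A. V. Aho and N. J. A. Sloane. Some doubly exponential sequences. \emph{Fibonacci Quarterly}, 11(4):429--437, 1973.
\bibitem{babai19} L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}, 2019.
\bibitem{civy13} C. Curto, V. Itskov, A. Veliz-Cuba, and N. Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. \emph{Bulletin of Mathematical Biology}, 75(9):1571--1611, 2013.
\bibitem{csw18} \'E. Czabarka, L. A. Sz\'ekely, and S. Wagner. On the number of nonisomorphic subtrees of a tree. \emph{Journal of Graph Theory}, 87:89--95, 2018.
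\bibitem{gks26} J. Geraci, A. B. Kunin, and A. Seceleanu. Adjoints of morphisms of neural codes. arXiv:2603.10837, 2026.
\bibitem{jeffs19} R. A. Jeffs. Sunflowers of convex open sets. \emph{Advances in Applied Mathematics}, 111:101935, 2019.
\bibitem{jeffs20} R. A. Jeffs. Morphisms of neural codes. \emph{SIAM Journal on Applied Algebra and Geometry}, 4:99--122, 2020.
\bibitem{jt25} R. A. Jeffs and T.-T. Trang. Covering relations in the poset of combinatorial neural codes. arXiv:2512.04241, 2025.
\bibitem{knuth} D. E. Knuth. \emph{The Art of Computer Programming, Volume 3: Sorting and Searching}. Addison-Wesley, 1973.
\bibitem{klr} A. Kunin, C. Lienkaemper, and Z. Rosen. Oriented matroids and combinatorial neural codes. \emph{Combinatorial Theory}, 3, 2023. arXiv:2002.03542.
\bibitem{od71} J. O'Keefe and J. Dostrovsky. The hippocampus as a spatial map. Preliminary evidence from unit activity in the freely-moving rat. \emph{Brain Research}, 34:171--175, 1971.
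\end{thebibliography}

\appendix

\section{Rooted forests and Sylvester's sequence}
\label{sec:forests}

This appendix proves the facts about forests used in Sections~\ref{sec:steps} and~\ref{sec:covering}. We begin with standard properties of Sylvester's sequence (compare \cite{as73}). Its recurrence gives
\[
s_j=1+s_0\cdots s_{j-1},\qquad s_{j+1}<s_j^2,\qquad s_{j+1}-\tfrac12>(s_j-\tfrac12)^2.
\]
So $s_j^{1/2^j}$ decreases to $c$, while $(s_j-\frac12)^{1/2^j}$ increases to $c$. Hence
\begin{equation}\label{eq:sylvester}
s_j-\tfrac12<c^{2^j}<s_j.
\end{equation}
Since $1.597^8<42.5$ and $1807<1.6^{16}$, the cases $j=3,4$ give
\begin{equation}\label{eq:numerics}
1.597<c<1.6,\qquad\text{and in particular}\qquad c^3>4.
\end{equation}
We also have
\begin{equation}\label{eq:gap}
s_j-c^{2^j}>\tfrac13.
\end{equation}
For $j=0$ this follows from \eqref{eq:numerics}. For $j\geq1$ it follows from $c^{2^{j+1}}<s_j^2-s_j+1<(s_j-\frac13)^2$.

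\begin{definition}[Forests and binomial trees]
A \textbf{forest} is a finite poset, possibly empty, in which each element has at most one successor. A \textbf{tree} is a forest with a greatest element, its \textbf{root}. We write $f(F)$ for the number of $\Aut(F)$-orbits of up-sets of a forest $F$, including the empty up-set. The \textbf{binomial tree} $B_j$ is obtained by placing a root above the disjoint union of $B_0,\dots,B_{j-1}$. Thus $B_0$ is a point and $|B_j|=2^j$.
\end{definition}

If $T$ is obtained by placing a root above $F$, then $f(T)=f(F)+1$. If $F$ has $m_S$ components isomorphic to the tree $S$, then
\begin{equation}\label{eq:multiset}
f(F)=\prod_S\binom{f(S)+m_S-1}{m_S}.
\end{equation}
In particular, $f(B_j)=s_j$ by induction.

\begin{lemma}\label{lem:forest}
Every tree $T$ that is not binomial satisfies $f(T)\leq c^{|T|}$. Every forest $F$ satisfies $f(F)+\frac12\leq c^{|F|+1}$.
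\end{lemma}

\begin{proof}
The first statement and \eqref{eq:sylvester} give $f(T)\leq c^{|T|}+\frac12$ for all trees, which is equivalent to the second statement. We prove the first by induction on $t=|T|$. Trees with $t\leq2$ are binomial, and both trees with $t=3$ have $f(T)=4<c^3$. So let $t\geq4$, and let $F$ be $T$ without its root.

By induction and \eqref{eq:sylvester}, each component $S$ of $F$ has $f(S)\leq c^{|S|}+\frac12$. Since $c>\frac32$, this gives $(f(S)+1)/2\leq c^{|S|}$. For $m\geq1$, it follows that
\[
\binom{f(S)+m-1}{m}\leq f(S)\Big(\frac{f(S)+1}{2}\Big)^{m-1}\leq\frac{f(S)}{c^{|S|}}\;c^{m|S|}.
\]
The ratio $f(S)/c^{|S|}$ is at most $1$ unless $S$ is binomial. For $S=B_i$ it equals $\rho_i=s_i/c^{2^i}$. By \eqref{eq:sylvester}, we have $1<\rho_i<\frac43$ and
\[
\prod_{i\geq0}\rho_i=\lim_{j\to\infty}\frac{s_j-1}{c^{2^j-1}}=c.
\]
Let $j$ be least such that $B_j$ is not a component of $F$. Then \eqref{eq:multiset} gives
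\[
f(F)\leq c^{t-1}\prod_{i\neq j}\rho_i=c^t/\rho_j.
\]
Remove one copy of each of $B_0,\dots,B_{j-1}$ from $F$. The remainder has $r=t-2^j$ elements, and $r\geq1$ because $T$ is not binomial. There are three cases.
\begin{itemize}
\item \textbf{Case $r\geq3$.} By \eqref{eq:numerics} and \eqref{eq:gap},
\[
c^t-f(F)\geq c^t(1-1/\rho_j)=\frac{c^r(s_j-c^{2^j})}{\rho_j}>4\cdot\frac13\cdot\frac34=1.
\]
\item \textbf{Case $r=2$.} Since $t\geq4$, we have $j\geq1$. The remainder is either two copies of $B_0$, or one copy of $B_1$, in which case $j\geq2$. In both cases \eqref{eq:multiset} gives $f(F)=2(s_j-1)$. Hence $f(T)=2(s_j-\frac12)<c^t$.
\item \textbf{Case $r=1$.} The remainder is $B_0$. Since $t\geq4$, we have $j\geq2$ and $s_j\geq7$. Hence $f(T)=\frac32(s_j-1)+1<1.59(s_j-\frac12)<c^t$.
\end{itemize}
In every case $f(T)\leq c^t$.
\end{proof}

\begin{lemma}\label{lem:binomial}
The forest $H_N$ of Definition~\ref{def:binomial-code} has no nontrivial automorphism. Its number of up-sets is $\prod_js_j\geq c^{N-1}$, where the product is over its components $B_j$. It has at least $((k+1)/2)^{N-1}$ order-preserving maps to $\{0,\dots,k\}$.
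\end{lemma}

\begin{proof}
The components have distinct sizes, as do the branches below any element. This proves the first claim. The second follows from $f(B_j)=s_j>c^{2^j}$.

For the third, we use the hook length argument for forests \cite[Section 5.1.4]{knuth}. Give the elements independent uniform values in $[0,k+1)$. Let $\pi_j$ be the probability that the values on $B_j$ preserve order. The root has the largest value with probability $2^{-j}$, independently of the relative order of the other values. Hence $\pi_j=2^{-j}\pi_0\cdots\pi_{j-1}$, and so $\pi_j=2^{1-2^j}$. The values on $H_N$ therefore preserve order with probability at least $2^{-(N-1)}$. When they do, so do their integer parts, which form a uniformly random map $H_N\to\{0,\dots,k\}$.
\end{proof}

\section{Weighted chains}
\label{sec:chains}

This appendix proves the two inequalities used at the end of the proof of Theorem~\ref{thm:local}.

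\begin{definition}[Weight pairs and profiles]\label{def:weights}
A \textbf{weight pair} is a pair $(a,b)$ with $0<b\leq a$ and $a+b/2\leq1$, such that either $a=b=1/c$ or $b\leq1/c^2$. Suppose that a nonempty chain $v_1>\dots>v_r$ carries weight pairs $(a_i,b_i)$. The \textbf{weight} of the upper segment $\{v_1,\dots,v_i\}$, for $0\leq i\leq r$, is $a_1\cdots a_i\,b_{i+1}\cdots b_r$. The \textbf{profile} of the chain is $(p,q)$, where $p$ is the weight of the whole chain and $q$ is the total weight of the other upper segments.
\end{definition}

\begin{lemma}\label{lem:chain}
Every profile satisfies $p+q/2\leq1$, $\ p+q\leq2/c$, and $q\leq2/c^2$.
\end{lemma}

\begin{proof}
Every weight pair has $b\leq1/c$ and $a+b\leq2/c$. For the latter, note that $b\leq1/c^2$ implies $a+b\leq1+b/2<1.2<2/c$.

Assign $(p,q)=(1,0)$ to the empty chain. This pair satisfies all three inequalities. Adding a bottom element with weight pair $(a,b)$ replaces $(p,q)$ by $(p',q')=(ap,\,b(p+q))$. By induction,
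\begin{align*}
p'+q'/2&=(a+b/2)p+bq/2\leq p+q/2\leq1,\\
p'+q'&=(a+b)p+bq\leq(2/c)(p+q/2)\leq2/c,\\
q'&=b(p+q)\leq2/c^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:junction}
Let $(a,b)$ be a weight pair, and let $(p_1,q_1),\dots,(p_e,q_e)$ be profiles, where $e\geq0$. Put
\[
X=\prod_{i=1}^ep_i,\qquad R=\sum_{\substack{K\subsetneq[e]\\|K|\leq1}}\ \prod_{i\in K}p_i\prod_{i\notin K}q_i.
\]
Then $W=aX+bR\leq1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain} and \eqref{eq:numerics}, every profile lies in the polygon
\[
\Pi=\{(p,q)\mid p,q\geq0,\ \ p+q/2\leq1,\ \ p+q\leq1.26,\ \ q\leq0.79\}.
\]
We prove the inequality for arbitrary points $(p_i,q_i)\in\Pi$. The pair $(a,b)$ lies in the triangle with vertices $(0,0)$, $(1,0)$, and $(\frac23,\frac23)$. Since $X\leq1$, it follows that
\begin{equation}\label{eq:sufficient}
X+R\leq\tfrac32\quad\Longrightarrow\quad W\leq1.
\end{equation}
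This settles $e=0$ and $e=1$.

Let $e\geq2$. The function $W$ is affine in each pair $(p_i,q_i)$ and nondecreasing in each coordinate. We may therefore assume that each pair is one of the coordinatewise maximal vertices of $\Pi$, namely
\[
V_0=(1,0),\qquad V_1=(0.74,\,0.52),\qquad V_2=(0.47,\,0.79).
\]
If one pair, say the last, is $V_0$, then the case $e=1$ gives
\[
W=a\prod_{i<e}p_i+b\prod_{i<e}q_i\leq ap_1+bq_1\leq1.
\]
So assume that every pair is $V_1$ or $V_2$.
\begin{itemize}
\item \textbf{Case $e=2$.} Here $X+R=1.26^2=1.5876<c$, which suffices if $a=b=1/c$. Otherwise $b<0.4$. Using $X<0.55$, we obtain
\[
W=(a-b)X+b(X+R)\leq0.55(1-1.5b)+1.59b=0.55+0.765b<1.
\]
\item \textbf{Case $e=3$.} With $0,1,2,3$ copies of $V_2$, the values of $X+R$ are, respectively,
\[
1.146120,\qquad1.206060,\qquad1.335984,\qquad1.476843.
\]
So \eqref{eq:sufficient} applies.
\item \textbf{Case $e>3$.} Consider any list of at least three pairs from $\{V_1,V_2\}$, and put $Y=\prod_iq_i$. For this list,
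\[
R/Y=1+\sum_ip_i/q_i\geq1+3\cdot\tfrac{47}{79}>2.5.
\]
Appending $(p,q)\in\{V_1,V_2\}$ replaces $X$ by $pX<X$, and $R$ by $qR+pY<(q+0.4p)R<R$. Starting from the case $e=3$, the sum $X+R$ thus stays below $\frac32$, and \eqref{eq:sufficient} applies again.\qedhere
\end{itemize}
\end{proof}

\end{document}
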